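# The exact smooth calibration rate of kernel boosting and its conflict with accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic classifier should be both accurate and calibrated. Futami and Nitanda (2025) showed that kernel boosting achieves both on data separable with a margin: after training time $\tau$ on $n$ samples, its smooth calibration error (CE) is $O(\tau^{-1/2}+\sqrt{\tau/n})$. We determine how far such a guarantee can go when the labels are noisy and the true logit lies in the reproducing kernel Hilbert space. For every bounded kernel, the second term can be squared. This gives the rate $n^{-1/3}$ in place of $n^{-1/4}$, and the exponent $1/3$ is optimal. For Sobolev kernels of order $s$ in dimension $d$, the worst-case smooth CE has exact order
$$\tau^{-(s+1)/(2s)}+\tau^{d/(2s)}/n+n^{-1/2}.$$
Hence one stopping time is optimal for both accuracy and calibration if and only if $d\le2$. For $d\ge3$ we find the exact trade-off, which persists when an oracle chooses the stopping time $\tau\le n$. The trade-off also binds every linear smoother, whereas one step of binning removes it.

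## 1 Introduction

Predicted probabilities are useful for decisions when they agree with observed frequencies. The smooth CE measures this agreement in a continuous and estimable way [11, 4]. Minimizing a proper loss is expected to make it small [5], but a learner with finite data must stop before the loss is minimized. It is therefore important to know how calibration depends on the stopping time.

Futami and Nitanda [8] studied this question through functional gradients. For kernel boosting with stepsize $w$, $T$ iterations and margin $\gamma$, their Theorem 4 gives
$$\mathrm{smCE}\lesssim\frac1{\gamma\sqrt\tau}+\sqrt{\frac\tau n},\qquad \tau=wT.\tag{1}$$
Thus a sample size of order $\epsilon^{-4}$ suffices for both accuracy and calibration at level $\epsilon$. They point out two limitations: the argument discards the Lipschitz constraint on the test function, and it needs a margin. The two are connected. Without the Lipschitz constraint, their argument controls $\mathbb E|Y-f(X)|$, which is at least the Bayes error. This leaves the following question: *when labels are noisy, how well can kernel boosting be calibrated, and can it be optimally accurate at the same time?*

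We answer it for the same algorithm, loss and averaged iterate as in [8], assuming that the true logit lies in the reproducing kernel Hilbert space (RKHS). First, we show that sampling noise enters the smooth CE only at second order, apart from a term $n^{-1/2}$ (Section 3). For every bounded kernel, $O(\epsilon^{-3})$ samples then suffice. Second, for Sobolev kernels we prove upper and lower bounds that match up to constants along the training path (Section 4.1). They show that for $d\ge3$, the best calibration requires training polynomially longer than accuracy permits. Finally, we show that under the squared loss no other kernel or label-independent stepsize schedule avoids the conflict (Section 4.2), while post-processing does (Section 4.3).

The lower bounds use one example: a linear ramp carrying a small ripple that is constant on the level sets of the ramp. A kernel method treats the ripple as one of many $d$-dimensional frequencies and learns it late. A calibration test sees it as a function of one variable, the prediction, and detects that it is missing.

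## 2 Preliminaries

### 2.1 Problem setting

We observe $n$ i.i.d. copies of $(X,Y)$, where $X\sim P$, $Y\in\{0,1\}$ and $\eta(x)=\mathbb E[Y\mid X=x]$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_q$ for the inner product and norms under $P$. The empirical measure of the inputs is $P_n$, with $L_2$ norm $\|\cdot\|_n$. Let $k$ be a measurable kernel with $k(x,x)\le1$ and separable RKHS $\mathcal H$. Put $k_x=k(x,\cdot)$, and let $\sigma$ be the sigmoid.

**Assumption 1.** $\eta=\sigma(g^*)$ for some $g^*\in\mathcal G:=\{g\in\mathcal H:\|g\|_{\mathcal H}\le B\}$.

Fix $w\in(0,4)$. Kernel boosting with the cross-entropy loss starts at $g_0=0$ and computes
$$g_{t+1}=g_t+\frac wn\sum_{i=1}^n\big(Y_i-\sigma(g_t(X_i))\big)k_{X_i},\qquad f_T=\sigma(\bar g_T).\tag{2}$$
A bar denotes the average over $t=0,\dots,T-1$, and we always write $\tau=wT$.

Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, may depend on $B$, $w$ and the constant $C_0$ in (3) below. Under Assumption 2 they may also depend on $s$, $d$ and $k$. They never depend on $n$, $T$ or $g^*$. We take $n$ larger than such a constant.

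### 2.2 Calibration and accuracy

Let $\mathrm{Lip}$ be the set of $1$-Lipschitz functions $h:[0,1]\to[-1,1]$. For a predictor $f$ with values in $[0,1]$, define
$$\mathrm{smCE}(f)=\sup_{h\in\mathrm{Lip}}\langle h\circ f,\eta-f\rangle,\qquad \mathcal E(f)=\|f-\eta\|_2^2.$$
The first quantity is the population smooth CE. The second is the excess risk under the squared loss, which is our measure of accuracy. Cauchy–Schwarz gives $\mathrm{smCE}(f)\le\mathcal E(f)^{1/2}$.

## 3 A second-order bound on the smooth CE

The test function $h\circ f$ depends on the learned predictor. We first replace it by one that does not. Define the seminorm
$$|v|_\eta=\sup_{h\in\mathrm{Lip}}\langle h\circ\eta,v\rangle\le\|v\|_1 .$$

**Lemma 1.** Every predictor satisfies $\big|\mathrm{smCE}(f)-|\eta-f|_\eta\big|\le\mathcal E(f)$.

*Proof.* For $h\in\mathrm{Lip}$ we have $|\langle h\circ f-h\circ\eta,\eta-f\rangle|\le\|f-\eta\|_2^2$. ∎

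To measure complexity, put $\|u\|_{[\tau]}^2=\|u\|_2^2+\|u\|_{\mathcal H}^2/\tau$, and let $\theta\in(0,1]$ and $C_0\ge1$ satisfy
$$\|u\|_\infty^2\le C_0\,\tau^\theta\|u\|_{[\tau]}^2\qquad\text{for all }u\in\mathcal H,\ \tau\ge1.\tag{3}$$
This always holds with $\theta=C_0=1$. We write $V=V(\tau)=\tau^\theta/n$.

**Theorem 1.** Under Assumption 1, if $1\le\tau\le n$ and $V\le(\log n)^{-2}$, then
$$\mathbb E\,\mathcal E(f_T)\lesssim\frac1\tau+V,\qquad \mathbb E\,\mathrm{smCE}(f_T)\lesssim\frac1{\sqrt\tau}+V.$$

*Proof outline.* We write $g_t=p_t+z_t+r_t$, where $p_t$ is boosting on the population and $z_t$ is linear in the label noise. Although $\|\bar z_T\|_2$ can be of order $\sqrt V$, its first-order contribution to $|\eta-f_T|_\eta$ is only $O(n^{-1/2})$. An energy estimate bounds the effect of $\bar r_T$ in $L_1$ by $O(V+n^{-1/2})$. This estimate does not require the iterates $g_t$ to stay bounded, so it remains valid long after the risk has begun to increase. Appendix B gives the proof. ∎

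**Corollary 1.** For every kernel with $k(x,x)\le1$ and every input distribution, under Assumption 1, the choices $\tau\asymp\epsilon^{-2}$ and $n\asymp\epsilon^{-3}$ give $\mathbb E[\mathrm{smCE}(f_T)+\mathcal E(f_T)]\lesssim\epsilon$.

For comparison, (1) needs $n\asymp\epsilon^{-4}$. So does taking the square root of the risk bound, which is at best $n^{-1/2}$ when $\theta=1$.

## 4 Lower bounds and the trade-off with accuracy

We now turn to kernels for which the rate can be found exactly.

**Assumption 2.** $P$ is uniform on $[0,1]^d$, and $\mathcal H$ is the Sobolev space $H^s([0,1]^d)$ with an equivalent norm, where $s>\max\{1,d/2\}$.

Then (3) holds with $\theta=d/(2s)$. Matérn kernels are examples. For $d\ge2$, the Laplace kernel $e^{-\|x-x'\|}$ is an example with $s=(d+1)/2$ [21].

### 4.1 Case study I: Kernel boosting with Sobolev kernels

**Theorem 2.** Under Assumption 2 there is a constant $\tau_1$ such that, for $\tau_1\le\tau\le n$,
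$$\sup_{g^*\in\mathcal G}\mathbb E\,\mathcal E(f_T)\asymp\frac1\tau+\frac{\tau^{d/(2s)}}n,\tag{4}$$
$$\sup_{g^*\in\mathcal G}\mathbb E\,\mathrm{smCE}(f_T)\asymp\tau^{-\frac{s+1}{2s}}+\frac{\tau^{d/(2s)}}n+\frac1{\sqrt n}.\tag{5}$$

*Proof outline.* By time $\tau$ the algorithm resolves the length scale $b=\tau^{-1/(2s)}$, and its bias has norm $O(b^s)$. The function $h\circ\eta$ has one derivative, so pairing it with the bias gains a factor $b$. For the lower bound, we add to a ramp a ripple of height about $b^s$ and wavelength a small multiple of $b$. The ripple has not yet been learned, and a Lipschitz test of height about $b$ follows its oscillations. Labels that are pure noise give the second term. Appendix C gives the proof. ∎

The range $\tau\le n$ is, up to constants, the whole range in which (1) is nontrivial. The curves (4) and (5) reach their minimal orders at
$$\tau_{\rm acc}=n^{\frac{2s}{2s+d}},\qquad \tau_{\rm cal}=n^{\frac{2s}{s+1+\max\{d,\,s+1\}}},$$
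respectively. Substituting these values gives the following.

**Corollary 2.** Consider the worst-case errors and the stopping times of Theorem 2.

1. The best smooth CE has order $n^{-\min\{1/2,\ (s+1)/(s+1+d)\}}$.
2. The risk has its best order $n^{-2s/(2s+d)}$ exactly when $\tau\asymp\tau_{\rm acc}$. The smooth CE then has order $n^{-\min\{1/2,\ (s+1)/(2s+d)\}}$.
3. A single stopping time attains both best orders if and only if $d\le2$.

The risk in item 2 is the classical minimax rate [15]. The threshold in item 3 does not depend on $s$.

For the Laplace kernel with $d\ge3$, the smooth CE is as follows.

| Stopping time | Worst-case smooth CE | Exponent as $d\to\infty$ |
|---|---|---|
| $\tau\asymp n^{1/2}$, the minimizer of (1) | $n^{-(d+3)/(4d+4)}$ | $1/4$ |
| $\tau_{\rm acc}=n^{(d+1)/(2d+1)}$ | $n^{-(d+3)/(4d+2)}$ | $1/4$ |
| $\tau_{\rm cal}=n^{2/3}$ | $n^{-(d+3)/(3d+3)}$ | $1/3$ |

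Thus the exponent $3$ in Corollary 1 cannot be lowered. Under Assumption 1, the exponent $4$ of [8] cannot be lowered either if one keeps their stopping time.

In practice the stopping time is chosen from data. The next theorem covers every such rule, including rules that know the distribution.

**Theorem 3.** Suppose Assumption 2 holds and $d\ge3$. Let $\tau_0\in[\tau_{\rm acc},\tau_{\rm cal}]$ and $R=V(\tau_0)$. There is $g^*\in\mathcal G$ such that, with probability $1-o(1)$, every $T\ge1$ with $wT\le n$ satisfies
$$\mathcal E(f_T)\ge cR\qquad\text{or}\qquad \mathrm{smCE}(f_T)\ge c\,(nR)^{-(s+1)/d}.$$

By Theorem 2, stopping at $\tau\asymp\tau_0$ gives expected risk $O(R)$ and expected smooth CE $O((nR)^{-(s+1)/d})$. The trade-off is therefore exact between the two optimal times.

### 4.2 Case study II: Arbitrary kernels and stepsizes

Futami and Nitanda also ask about nonconstant stepsizes. For the squared loss we can treat all label-independent schedules, and all kernels, at once. A *linear smoother* is an estimator
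$$\hat f(x)=\ell_0(x)+\sum_{i=1}^n\ell_i(x)Y_i$$
whose weights may depend on all inputs but not on the labels. Examples are kernel ridge regression, local polynomials, and squared-loss kernel boosting with any stepsizes, momentum and averaging chosen without the labels. Let $[\hat f]$ denote $\hat f$ clipped to $[0,1]$.

**Theorem 4.** Let $P$ and $\mathcal G$ be as in Assumption 2. For any linear smoother, put $R=\sup_{\mathcal G}\mathbb E\|\hat f-\eta\|_2^2$ and $S=\sup_{\mathcal G}\mathbb E\,\mathrm{smCE}([\hat f])$. Then
$$S+R\gtrsim(1+nR)^{-(s+1)/d}.$$
In particular, $S+R\gtrsim n^{-(s+1)/(s+1+d)}$. If $R\lesssim n^{-2s/(2s+d)}$, then $S\gtrsim n^{-(s+1)/(2s+d)}$.

The reason is that a linear smoother with variance at most $R$ can reproduce only $O(nR)$ frequencies. Each frequency that it misses is a ripple on a suitably directed ramp. Appendix D gives the proof.

### 4.3 Case study III: Post-processing

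The conflict is not a limit on all learners. A standard binning correction [24, 10] removes it.

Given $f$ and $n$ fresh samples, divide $[0,1]$ into $J$ equal bins. Let $\hat u(x)$ be the mean of $Y-f(X)$ over the fresh samples whose prediction lies in the same bin as $f(x)$, or zero if there are none. Put $f^+=[f+\hat u]$.

**Proposition 1.** Suppose Assumption 1 holds and $\mathbb E\,\mathcal E(f)\lesssim R$, where $n^{-1}\le R\le n^{-1/2}$. With $J=\lceil\sqrt{nR}\rceil$,
$$\mathbb E\,\mathcal E(f^+)\lesssim R,\qquad \mathbb E\,\mathrm{smCE}(f^+)\lesssim n^{-1/2}.$$

The proof is in Appendix E. Stopping at $\tau_{\rm acc}$ and then binning attains both optimal rates in every dimension. For $d\ge3$, this is polynomially better calibrated than any equally accurate method covered by Theorems 3 and 4.

## 5 Related work

The closest work is [8]. Its margin assumption and our Assumption 1 describe different regimes. With a population margin the labels are deterministic, and the smooth CE is at most the cross-entropy risk, for which rates near $1/n$ are known [13]. Fujisawa and Futami [7] avoid the margin for ridge-penalized kernel methods. Their bound has the form $\sqrt\lambda+(n\lambda)^{-1/2}$ for the univariate Laplace kernel and is weaker for general universal kernels, so it is at best $n^{-1/4}$. Recent analyses of multicalibration boosting [25, 26] concern algorithms designed to enforce calibration, which (2) is not.

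Wei, Yang and Wainwright [20] obtained optimal risk bounds for early-stopped kernel boosting, with an analysis that runs up to times of order $\tau_{\rm acc}$. Taking square roots gives smooth CE of order at most $n^{-s/(2s+d)}$, and Corollary 2 improves this for all admissible $s$ and $d$. Wu et al. [22] study early stopping in logistic regression; what they call calibration error is our $\mathcal E$. Berta et al. [2] observed that calibration and refinement are minimized at different training times, and analyzed the effect for ridge-penalized logistic regression in an asymptotic Gaussian model. Theorem 3 proves a polynomial separation of this kind. Bai et al. [1] showed that logistic regression in dimension $p$ is overconfident by order $p/n$, which is a parametric counterpart of our term $V$.

Several ingredients are classical. The comparison with a population iteration appears in [23], and the linearization is a functional Bahadur representation in the spirit of [14]. The need to undersmooth when estimating linear functionals is well known [9, 3, 18]. Here the functionals are determined by the unknown $\eta$, which produces the exponent $s+1$. Theorem 4 is related to results on the failure of linear estimators to adapt to hidden structure [6, 16]. To our knowledge, the calibration rates and the dimension threshold above are new.

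## 6 Conclusion and limitation

With noisy labels, kernel boosting is better calibrated than uniform convergence suggests, because its complexity term enters squared. From dimension three on, however, early stopping cannot optimize calibration and accuracy together, while post-processing can.

We assume a well-specified logit, and we measure accuracy by the squared loss rather than by misclassification. The upper bounds hold in expectation, and the hard distributions depend on $n$. Theorems 2 and 3 do not address $\tau>n$. The lower bound for arbitrary kernels and stepsizes is proved for linear smoothers only. Its extension to the cross-entropy loss remains open.

## References

1. Y. Bai, S. Mei, H. Wang, C. Xiong. Don't just blame over-parametrization for over-confidence. ICML, 2021.
2. E. Berta, D. Holzmüller, M. I. Jordan, F. Bach. Rethinking early stopping: refine, then calibrate. arXiv:2501.19195.
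3. P. Bickel, Y. Ritov. Nonparametric estimators which can be "plugged-in". Ann. Statist., 2003.
4. J. Błasiok, P. Gopalan, L. Hu, P. Nakkiran. A unifying theory of distance from calibration. STOC, 2023.
5. J. Błasiok, P. Gopalan, L. Hu, P. Nakkiran. When does optimizing a proper loss yield calibration? NeurIPS, 2023.
6. D. Donoho, I. Johnstone. Minimax estimation via wavelet shrinkage. Ann. Statist., 1998.
7. M. Fujisawa, F. Futami. $L_2$-regularized empirical risk minimization guarantees small smooth calibration error. arXiv:2510.13450.
8. F. Futami, A. Nitanda. Uniform convergence of the smooth calibration error and its relationship with functional gradient. arXiv:2505.19396.
9. L. Goldstein, K. Messer. Optimal plug-in estimators for nonparametric functional estimation. Ann. Statist., 1992.
10. Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration. ICML, 2018.
11. S. Kakade, D. Foster. Deterministic calibration and Nash equilibrium. JCSS, 2008.
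12. S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. Statist. Probab. Lett., 2017.
13. M. Schliserman, T. Koren. Stability vs implicit bias of gradient methods on separable data and beyond. COLT, 2022.
14. Z. Shang, G. Cheng. Local and global asymptotic inference in smoothing spline models. Ann. Statist., 2013.
15. C. Stone. Optimal global rates of convergence for nonparametric regression. Ann. Statist., 1982.
16. T. Suzuki, A. Nitanda. Deep learning is adaptive to intrinsic dimensionality of model smoothness in anisotropic Besov space. NeurIPS, 2021.
17. J. Tropp. *An Introduction to Matrix Concentration Inequalities*. 2015.
18. R. Tuo, L. Zou. Asymptotic theory for linear functionals of kernel ridge regression. arXiv:2403.04248.
19. R. Vershynin. *High-Dimensional Probability*. 2018.
20. Y. Wei, F. Yang, M. Wainwright. Early stopping for kernel boosting algorithms. arXiv:1707.01543.
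21. H. Wendland. *Scattered Data Approximation*. 2005.
22. J. Wu, P. Bartlett, M. Telgarsky, B. Yu. Benefits of early stopping in gradient descent for overparameterized logistic regression. ICML, 2025.
23. Y. Yao, L. Rosasco, A. Caponnetto. On early stopping in gradient descent learning. Constr. Approx., 2007.
24. B. Zadrozny, C. Elkan. Obtaining calibrated probability estimates from decision trees and naive Bayesian classifiers. ICML, 2001.
25. D. Haimovich, F. Linder, L. Perini, N. Tax, M. Vojnovic. On the convergence of multicalibration gradient boosting. arXiv:2602.06773.
26. H. Ye, H. Li. Multicalibration boosting: theory, convergence, and transferability. arXiv:2605.24364.
27. R. Adams, J. Fournier. *Sobolev Spaces*, 2nd ed. 2003.

## A Standard facts

**(F1) Operator Bernstein inequality** [17, Ch. 7; 12]. Let $Z_i$ be i.i.d. positive operators of rank at most one on a separable Hilbert space. Suppose $\|Z_i\|\le L$ with $L\ge1$, and $\|\mathbb EZ_1\|\le1$. Then
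$$\Pr\Big(\big\|n^{-1}\textstyle\sum_iZ_i-\mathbb EZ_1\big\|>\tfrac12\Big)\le CLe^{-cn/L}.$$

**(F2) Talagrand's inequality** [19, Thm. 5.2.16]. If $\varepsilon$ has independent coordinates in $[-1,1]$ and $F$ is convex and $L$-Lipschitz in the Euclidean norm, then $\Pr(|F(\varepsilon)-\mathbb EF(\varepsilon)|>u)\le Ce^{-cu^2/L^2}$.

**(F3) Sobolev spaces on the cube** [27]. The space $H^s$ is the interpolation space between $L_2$ and $H^{\lceil s\rceil}$ with exponent $s/\lceil s\rceil$. For $\theta=d/(2s)<1$ we have $\|u\|_\infty\lesssim\|u\|_2^{1-\theta}\|u\|_{H^s}^\theta$, which implies (3).

Finally, writing $h(y)=h(0)+\int_0^yh'(u)\,du$ shows that, for any $[0,1]$-valued function $\eta$,
$$|v|_\eta\le|\langle1,v\rangle|+\int_0^1|\langle\mathbf 1_{\{\eta>u\}},v\rangle|\,du.\tag{6}$$

## B Proofs for Section 3

Put $W=\sigma'(g^*)=\eta(1-\eta)$ and $\kappa=\sigma'(2B+2)$, so that $\kappa\le W\le1/4$. Define $Kv=\int v(x)k_x\,dP(x)$. For $u\in\mathcal H$,
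$$\langle Kv,u\rangle_{\mathcal H}=\langle v,u\rangle,\qquad \|Kv\|_{\mathcal H}\le\|v\|_2 .$$
The operator $K_n$, defined using $P_n$, has the corresponding empirical properties. Let
$$\varepsilon_i=Y_i-\eta(X_i),\qquad \xi=\frac1n\sum_i\varepsilon_ik_{X_i},\qquad A_nu=K_n(Wu).$$
The operator $A_n$ is self-adjoint on $\mathcal H$, with $0\preceq A_n\preceq1/4$. Starting from zero, define
$$p_{t+1}=p_t+wK(\eta-\sigma(p_t)),\qquad z_{t+1}=z_t+w\xi-wA_nz_t.$$
Finally, put
$$r_t=g_t-p_t-z_t,\qquad \tilde f_T=\sigma(\bar p_T+\bar z_T),\qquad Q_T=\|f_T-\tilde f_T\|_1+\|\bar z_T\|_2^2 .$$

### B.1 The population path

**Lemma 2.** We have $\|p_t\|_\infty\le\|p_t\|_{\mathcal H}\le2B$ and
$$\|\bar p_T-g^*\|_2^2\le\frac1T\sum_{t<T}\|p_t-g^*\|_2^2\lesssim\frac1\tau.$$
Moreover, for every $g^\circ\in\mathcal H$,
$$\|p_t-g^\circ\|_{\mathcal H}\le\|g^\circ\|_{\mathcal H}+wt\,\|K(\eta-\sigma(g^\circ))\|_{\mathcal H}.\tag{7}$$

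*Proof.* Let $\Phi(u)=u-wK\sigma(u)$. Since $(\sigma(a)-\sigma(b))^2\le(a-b)(\sigma(a)-\sigma(b))/4$ and $w<4$,
$$\|\Phi(u)-\Phi(v)\|_{\mathcal H}^2\le\|u-v\|_{\mathcal H}^2-w\langle u-v,\sigma(u)-\sigma(v)\rangle.$$
Also $p_{t+1}-g^\circ=\Phi(p_t)-\Phi(g^\circ)+wK(\eta-\sigma(g^\circ))$, which proves (7). Taking $g^\circ=g^*$ gives $\|p_t-g^*\|_{\mathcal H}\le B$. Each step therefore decreases $\|p_t-g^*\|_{\mathcal H}^2$ by at least $w\kappa\|p_t-g^*\|_2^2$. Sum over $t$ and apply Jensen's inequality. ∎

### B.2 The linear noise term

For $\tau\ge1$, let $\Omega_\tau$ be the event that
$$\big|\|u\|_n^2-\|u\|_2^2\big|\le\tfrac12\|u\|_{[\tau]}^2\qquad\text{for all }u\in\mathcal H.$$
It depends only on the inputs and shrinks as $\tau$ grows. Let $\Sigma$ be the restriction of $K$ to $\mathcal H$. By (3), the vectors $(\Sigma+1/\tau)^{-1/2}k_{X_i}$ have squared norm at most $C_0\tau^\theta$. Applying (F1) to their tensor squares gives
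$$\Pr(\Omega_\tau^c)\lesssim\tau^\theta e^{-c/V}.\tag{8}$$

We have $z_t=q_t(A_n)\xi$, where $q_t(\mu)=w\sum_{j<t}(1-w\mu)^j$. The next lemma therefore applies to every $z_t$ with $t\le T$, and to $\bar z_T$.

**Lemma 3.** Let $\tau\ge1$ and $z=q(A_n)\xi$, where $0\le q(\mu)\le\min\{\tau,1/\mu\}$ on $[0,1/4]$. Conditionally on inputs in $\Omega_\tau$:

1. Each $z(x)$ is centered and sub-Gaussian with variance proxy $O(V)$.
2. Each $\langle v,z\rangle$ is centered and sub-Gaussian with variance proxy $O(\|v\|_2^2/n)$.
3. Each of $\|z\|_1$ and $\|z\|_2$ deviates from its mean by more than $u$ with probability at most $Ce^{-cnu^2}$.

*Proof.* For $\psi\in\mathcal H$, write $\langle\psi,z\rangle_{\mathcal H}=\sum_ic_i\varepsilon_i$, where $c_i=(q(A_n)\psi)(X_i)/n$. Using $W\ge\kappa$ and $\mu q(\mu)^2\le2/(\mu+1/\tau)$, we get
$$n\sum_ic_i^2=\|q(A_n)\psi\|_n^2\lesssim\langle\psi,(A_n+1/\tau)^{-1}\psi\rangle_{\mathcal H}
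=\sup_{u\ne0}\frac{\langle\psi,u\rangle_{\mathcal H}^2}{P_n(Wu^2)+\|u\|_{\mathcal H}^2/\tau}
\lesssim\sup_{u\ne0}\frac{\langle\psi,u\rangle_{\mathcal H}^2}{\|u\|_{[\tau]}^2}.$$
The last supremum is at most $C_0\tau^\theta$ for $\psi=k_x$, and at most $\|v\|_2^2$ for $\psi=Kv$. Hoeffding's lemma gives items 1 and 2. The second bound also says that the linear map $\varepsilon\mapsto z$ from $\mathbb R^n$ to $L_2(P)$ has norm $O(n^{-1/2})$. Item 3 follows from (F2). ∎

### B.3 The remainder

Define
$$y_t=\sigma(p_t+z_t)-\sigma(p_t)-Wz_t,\qquad \zeta_t=(K_n-K)(\eta-\sigma(p_t)),$$
$$D_T^2=\frac1T\sum_{t<T}\|y_t\|_n^2+w\sum_{t<T}\|\zeta_t\|_{\mathcal H}^2,\qquad
\Gamma=1+\sqrt n\sup_{\|u\|_{\mathcal H}\le1}(P-P_n)|u|.$$
Since $0\le\sigma'\le1$ and $|\sigma''|\le1$, we have pointwise
$$|\sigma(p+z)-\sigma(p)-Wz|\le|z|\min\{1,\ |z|+|p-g^*|\}.\tag{9}$$
Put $\kappa'=(1-w/4)\kappa$. Let $\Omega'_T$ be the event that $|z_t(X_i)|\le\kappa'/4$ for all $i\le n$ and $t<T$.

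**Lemma 4.** Let $\tau\le n$.

1. On $\Omega'_T$, we have $\|f_T-\tilde f_T\|_1\lesssim\Gamma D_T$.
2. If $\tau\ge1$, then on $\Omega_\tau\cap\Omega'_T$ we have $\|f_T-\tilde f_T\|_2^2\lesssim\tau^{\theta/2}D_T^2$.
3. We have $\mathbb E\Gamma^2\lesssim1$. If $\tau\ge1$, then $\mathbb E[\mathbf 1_{\Omega_\tau}D_T^2]\lesssim V^2+1/n$.

*Proof.* Let $\Delta_t=\sigma(g_t)-\sigma(p_t+z_t)$. Subtracting the recursions gives
$$r_{t+1}=r'_t+w\zeta_t,\qquad r'_t=r_t-wK_n(\Delta_t+y_t).$$
We use the convex function $\nu(r)=r^2/(1+|r|)$. On $\Omega'_T$, at each sample point, $|p_t+z_t|\le2B+1$, and $|y_t|\le\kappa'/4$ by (9). Hence, at each sample point,
$$r_t\Delta_t\ge\kappa\,\nu(r_t),\qquad \Delta_t^2\le\tfrac14r_t\Delta_t,\qquad 2|r_ty_t|\le\kappa'\nu(r_t)+2y_t^2/\kappa'.$$
The last inequality uses $\nu(r)\ge r^2/2$ when $|r|\le1$, and $\nu(r)\ge|r|/2$ otherwise. Expanding the square gives
$$\begin{aligned}\|r'_t\|_{\mathcal H}^2
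&\le\|r_t\|_{\mathcal H}^2-2w(1-w/4)P_n(r_t\Delta_t)+2wP_n|r_ty_t|+2w^2\|y_t\|_n^2\\
&\le\|r_t\|_{\mathcal H}^2-w\kappa'P_n\nu(r_t)+Cw\|y_t\|_n^2.\end{aligned}$$
Also $\|r_{t+1}\|_{\mathcal H}^2\le\|r'_t\|_{\mathcal H}^2+2w\|\zeta_t\|_{\mathcal H}\|r_{t+1}\|_{\mathcal H}$, and $w\sum_{t<T}\|\zeta_t\|_{\mathcal H}\le\sqrt\tau D_T$. Let $M=\max_{t\le T}\|r_t\|_{\mathcal H}$. Summing, for every $t\le T$,
$$\|r_t\|_{\mathcal H}^2+w\kappa'\sum_{j<t}P_n\nu(r_j)\le C\tau D_T^2+2\sqrt\tau D_TM.$$
Thus $M\lesssim\sqrt\tau D_T$, and convexity gives
$$\|\bar r_T\|_{\mathcal H}^2/\tau+P_n\nu(\bar r_T)\lesssim D_T^2.\tag{10}$$

For item 1, use $|r|\le\nu(r)+\sqrt{\nu(r)}$ and $\tau\le n$ to get
$$\|\bar r_T\|_1\le P_n|\bar r_T|+\Gamma n^{-1/2}\|\bar r_T\|_{\mathcal H}\lesssim D_T^2+\Gamma D_T.$$
Since $|f_T-\tilde f_T|\le\min\{1,|\bar r_T|\}$, the term $D_T^2$ can be dropped.

For item 2, let $x=\|\bar r_T\|_{[\tau]}$. The identity $r^2=(1+|r|)\nu(r)$, together with (3), (10) and $\Omega_\tau$, gives $x^2\lesssim(1+\tau^{\theta/2}x)D_T^2$. Considering $x\le1$ and $x>1$ separately gives $\min\{1,x^2\}\lesssim\tau^{\theta/2}D_T^2$.

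For item 3, symmetrization and contraction bound the mean of the supremum in $\Gamma$ by $2/\sqrt n$. Its variance is at most $1/n$ by bounded differences. Since $p_t$ is deterministic, (9) and Lemma 3 give
$$\mathbb E[\mathbf 1_{\Omega_\tau}\|y_t\|_n^2]\lesssim V^2+V\|p_t-g^*\|_2^2 .$$
Moreover, $\zeta_t$ is a centered i.i.d. average, so $\mathbb E\|\zeta_t\|_{\mathcal H}^2\le\|p_t-g^*\|_2^2/n$. Apply Lemma 2 and $V/\tau\le1/n$. ∎

### B.4 Proof of Theorem 1

By (8), Lemma 3 and a union bound, $\Omega_\tau\cap\Omega'_T$ fails with probability $O(n^2e^{-c/V})=O(1/n)$. Lemmas 3 and 4, Cauchy–Schwarz and $|f_T-\tilde f_T|\le1$ then give
$$\mathbb E[\mathbf 1_{\Omega_\tau}Q_T]\lesssim V+n^{-1/2}.\tag{11}$$
We also have $\mathbb E\|f_T-\tilde f_T\|_2^2\lesssim V$. If $V\ge n^{-1/2}$, this follows from (11). Otherwise items 2 and 3 of Lemma 4 bound it by $O(\tau^{\theta/2}/n)$. The risk bound now follows from
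$$\mathcal E(f_T)\lesssim\|f_T-\tilde f_T\|_2^2+\|\bar z_T\|_2^2+\|\bar p_T-g^*\|_2^2$$
on $\Omega_\tau$, and from $\mathcal E(f_T)\le1$ off it.

Next, (9) gives the deterministic expansion
$$\|f_T-\sigma(\bar p_T)-W\bar z_T\|_1\le2Q_T+\|\bar p_T-g^*\|_2^2.\tag{12}$$
By (6) and item 2 of Lemma 3, $\mathbb E[\mathbf 1_{\Omega_\tau}|W\bar z_T|_\eta]\lesssim n^{-1/2}$. Combining these estimates with Lemma 1 yields
$$\mathbb E\,\mathrm{smCE}(f_T)\le|\eta-\sigma(\bar p_T)|_\eta+C\big(\tau^{-1}+V+n^{-1/2}\big).\tag{13}$$
The first term is $O(\tau^{-1/2})$ by Lemma 2, and $n^{-1/2}\le\tau^{-1/2}$. ∎

## C Proofs for Sobolev kernels

Here $\theta<1$, so the condition $V\le(\log n)^{-2}$ holds for all $\tau\le n$ once $n$ is large.

### C.1 Upper bounds in Theorem 2

Theorem 1 gives the upper bound in (4). For (5), put $b=\tau^{-1/(2s)}$. By (13), it suffices to prove $|\eta-\sigma(\bar p_T)|_\eta\lesssim b^{s+1}$.

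Fix $h\in\mathrm{Lip}$ and let $v=h\circ\eta$. The chain rule for Lipschitz functions gives $\|v\|_{H^1}\lesssim1$. Extend $v$ by even reflections and convolve it with a smooth, compactly supported probability density of width $b$. The result $u$ satisfies
$$\|u\|_\infty\le1,\qquad\|v-u\|_2\lesssim b,\qquad\|u\|_{\mathcal H}\lesssim b^{1-s}.$$
Lemma 2 gives $\langle v-u,\eta-\sigma(\bar p_T)\rangle\lesssim b\tau^{-1/2}=b^{s+1}$. Summing the recursion for $p_t$ gives
$$\Big\langle u,\ \eta-\frac1T\sum_{t<T}\sigma(p_t)\Big\rangle=\frac{\langle u,p_T\rangle_{\mathcal H}}\tau\lesssim b^{s+1}.$$
Finally, Taylor expansion at $\bar p_T$ gives
$$\Big\|\frac1T\sum_{t<T}\sigma(p_t)-\sigma(\bar p_T)\Big\|_1\le\frac1T\sum_{t<T}\|p_t-\bar p_T\|_2^2\lesssim\frac1\tau\le b^{s+1}.$$
Adding the three bounds proves the claim. ∎

### C.2 The fitted noise is large

**Lemma 5.** If $\tau\ge\tau_1$, then $\mathbb E[\|\bar z_T\|_1\mid X_1,\dots,X_n]\gtrsim\sqrt V$ on $\Omega_\tau$.

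*Proof.* All expectations in this proof are conditional on the inputs. Trigonometric polynomials of degree at most $L\ge1$ satisfy $\|u\|_{\mathcal H}\lesssim L^s\|u\|_2$. Take $L=c\tau^{1/(2s)}$ with $c$ small. On $\Omega_\tau$, these polynomials satisfy
$$\langle u,A_nu\rangle_{\mathcal H}\ge\frac\kappa2\big(\|u\|_2^2-\|u\|_{\mathcal H}^2/\tau\big)\ge\|u\|_{\mathcal H}^2/\tau .$$
By the min–max principle, $A_n$ has $\gtrsim\tau^\theta$ eigenvalues $\mu_j\ge1/\tau$.

Let $e_j$ be $\mathcal H$-orthonormal eigenvectors of $A_n$. Since $W\le1/4$, we have $\|e_j\|_n^2\ge4\mu_j$. If $\mu_j\ge1/\tau$, then on $\Omega_\tau$,
$$\|e_j\|_2^2\ge\tfrac23\|e_j\|_n^2-\tfrac1{3\tau}\ge\mu_j,\qquad \mu_j\bar q_T(\mu_j)\ge\frac1T\sum_{t<T}(1-e^{-t/T})\gtrsim1 .$$
The covariance of $\xi$ is $A_n/n$. Therefore
$$\mathbb E\|\bar z_T\|_2^2=\frac1n\sum_j\bar q_T(\mu_j)^2\mu_j\|e_j\|_2^2\gtrsim V.$$
Lemma 3 gives $\mathbb E\|\bar z_T\|_4^4\lesssim V^2$. Hölder's inequality, $\mathbb E\|z\|_2^2\le(\mathbb E\|z\|_1)^{2/3}(\mathbb E\|z\|_4^4)^{1/3}$, completes the proof. ∎

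For $|p|\le2B$ we have $|\sigma(p+z)-\sigma(p)|\ge\kappa(|z|-z^2)$. Hence, deterministically,
$$\mathcal E(f_T)^{1/2}\ge\|f_T-\eta\|_1\ge\kappa\|\bar z_T\|_1-Q_T-\|\bar p_T-g^*\|_2.\tag{14}$$

### C.3 A ripple on a ramp

Let $m\ge1$, and let $\omega\in\mathbb R^d$ satisfy $\sum_j|\omega_j|\le1$. Let $\psi:\mathbb R\to\mathbb R$ be smooth with $\|\psi^{(j)}\|_\infty\lesssim m^j$ for $0\le j\le\lceil s\rceil$. For $0<\rho_0\le\rho$, define
$$\varphi(x)=\psi(\omega\cdot x),\qquad a=\rho m^{-s},\qquad \eta_0(x)=\tfrac12+\rho_0\,\omega\cdot x,\qquad \eta_1=\eta_0+a\varphi.$$

**Lemma 6.** Let $\rho$ be a small enough constant. Then $\eta_0$ and $\eta_1$ take values in $[1/4,3/4]$, their logits lie in $\mathcal G$, and $\|\sigma^{-1}(\eta_0)\|_{\mathcal H}\le C\rho_0$. For $\eta\in\{\eta_0,\eta_1\}$ and every predictor $f$,
$$\mathrm{smCE}(f)\ge\frac{c\rho_0}m\,|\langle\varphi,\eta-f\rangle|-C\big(a^2+\mathcal E(f)\big).\tag{15}$$
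The constants do not depend on $\rho_0$, $m$ or $\omega$.

*Proof.* The statement about the range is immediate. All derivatives of $\sigma^{-1}(\eta_0)$ of orders $0,\dots,\lceil s\rceil$ are $O(\rho_0)$. The difference of the two logits is
$$a\varphi\int_0^1(\sigma^{-1})'(\eta_0+ua\varphi)\,du .$$
Its derivatives of order $j\le\lceil s\rceil$ are $O(am^j)$. By interpolation, its $\mathcal H$-norm is $O(am^s)=O(\rho)$.

The function $h(v)=\pm(c\rho_0/m)\,\psi((v-\frac12)/\rho_0)$ belongs to $\mathrm{Lip}$, and $h\circ\eta_0=\pm(c\rho_0/m)\varphi$. Moreover,
$$|\langle h\circ f-h\circ\eta_0,\eta-f\rangle|\le\|f-\eta_0\|_2\|f-\eta\|_2\lesssim a^2+\mathcal E(f).$$
Choosing the sign of $h$ proves (15). ∎

**Lemma 7.** For each $\tau'\ge1$ there are $g^*\in\mathcal G$ and a function $\varphi$ with $\|\varphi\|_\infty\le1$ such that the following holds. Put $U_T=Q_T+|\langle W\varphi,\bar z_T\rangle|$. For every sample and every $T$ with $wT\le\tau'$,
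$$\mathcal E(f_T)^{1/2}\ge c\tau'^{-1/2}-CU_T,\tag{16}$$
$$\mathrm{smCE}(f_T)\ge\tau'^{-1/(2s)}\big(c\tau'^{-1/2}-CU_T\big)-C\mathcal E(f_T).\tag{17}$$

*Proof.* Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $|\chi|\le1$. Apply Lemma 6 with
$$\varphi(x)=\chi(x_1)\cos(mx_1),\qquad m=\Lambda\tau'^{1/(2s)},\qquad\eta=\eta_1.$$
We will first choose $\rho_0/\rho$ small and then $\Lambda$ large. Until then, constants depend on neither choice. For large $\Lambda$ we have $\|\varphi\|_2^2\ge c$.

Let $g^\circ=\sigma^{-1}(\eta_0)$ and $W_0=\sigma'(g^\circ)$. Integration by parts in $x_1$ gives
$$|\langle\varphi,u\rangle|+|\langle W_0\varphi,u\rangle|\lesssim m^{-j}\|u\|_{H^j}\qquad\text{for }j=0\text{ and }j=\lceil s\rceil .$$
By interpolation, this also holds for $j=s$. In particular, $\|K\varphi\|_{\mathcal H}\lesssim m^{-s}$, so (7) gives
$$\|\bar p_T-g^\circ\|_{\mathcal H}\lesssim\rho_0+\tau'am^{-s}=\rho_0+\rho\Lambda^{-2s}.$$
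Taylor expansion at $g^\circ$ now yields
$$\begin{aligned}|\langle\varphi,\sigma(\bar p_T)-\eta_0\rangle|
&\le|\langle W_0\varphi,\bar p_T-g^\circ\rangle|+\|\bar p_T-g^\circ\|_2^2\\
&\lesssim a\,(\rho_0/\rho+\Lambda^{-2s}+a)+\|\bar p_T-g^*\|_2^2.\end{aligned}$$
Since $\bar p_T$ and $g^*$ are bounded by $2B$,
$$\|\bar p_T-g^*\|_2^2\lesssim\|\sigma(\bar p_T)-\eta\|_2^2\lesssim\mathcal E(f_T)+Q_T .$$
Combine these estimates with $\eta-\eta_0=a\varphi$ and (12). For $\rho_0/\rho$ small and $\Lambda$ large,
$$\langle\varphi,\eta-f_T\rangle\ge ca-C\mathcal E(f_T)-CU_T.$$
The left side and $\mathcal E(f_T)$ are both at most $\mathcal E(f_T)^{1/2}$, which gives (16). For (17), substitute the last display into (15). Since $s>1$, increasing $\Lambda$ makes the term $Ca^2$ smaller than half of the main term, which has order $\rho_0a/m$. ∎

### C.4 Lower bounds in Theorem 2

Let $R_T$ and $S_T$ be the left sides of (4) and (5).

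*The term $V$.* Take $g^*=0$, so that $p_t=0$. By (14), (11) and Lemma 5,
$$\mathbb E\,\mathcal E(f_T)^{1/2}\ge c\sqrt V-C(V+n^{-1/2})\gtrsim\sqrt V.$$
The last step holds for large $n$ and $\tau_1$, because $V\le n^{\theta-1}$ and $nV\ge\tau_1^\theta$. For this distribution, the test $h(v)=\frac12-v$ gives $\mathrm{smCE}(f)\ge\mathcal E(f)$. Hence $R_T\gtrsim V$ and $S_T\gtrsim V$.

*The term $n^{-1/2}$.* For the constant functions $\eta=\frac12\pm cn^{-1/2}$, the tests $h=\pm1$ give $\mathrm{smCE}(f)\ge|\langle1,f\rangle-\eta|$. For small $c$, the two sample laws have total variation distance at most $1/2$. Le Cam's two-point bound gives $S_T\gtrsim n^{-1/2}$. This step applies to any learner.

*The bias terms.* Apply Lemma 7 with $\tau'=\tau$. By (11) and Lemma 3, $\mathbb E[\mathbf 1_{\Omega_\tau}U_T]\lesssim V+n^{-1/2}\lesssim\sqrt V$. Thus (16) gives $R_T+V\gtrsim1/\tau$, which proves (4). By (17) and Theorem 1,
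$$S_T\ge c\tau^{-(s+1)/(2s)}-C(\tau^{-1}+V+n^{-1/2}).$$
Since $s>1$, the term $C\tau^{-1}$ is absorbed when $\tau_1$ is large. The other two subtracted terms are $O(S_T)$, which proves (5). ∎

### C.5 Proof of Theorem 3

Let $\tau'=\Lambda'\tau_0$ for a large constant $\Lambda'$, and take $g^*$ and $\varphi$ from Lemma 7. Put $T_*=\lfloor n/w\rfloor$. We work on $\Omega_{wT_*}\cap\Omega'_{T_*}$, which has probability $1-O(1/n)$ and implies the corresponding events at all earlier times.

*Uniform estimates.* Consider the grid consisting of $T_*$ and the integers $2^j\lceil1/w\rceil\le T_*$. It has $O(\log n)$ points. By Lemma 4 and Markov's inequality, with probability $1-o(1)$ we have $\Gamma\le\log n$ and
$$D_{T'}\le\big(V(wT')+n^{-1/2}\big)\log n\qquad\text{at every grid point }T'.$$
Each $T\le T_*$ has a grid point $T'$ with $T\le T'\lesssim T$. Since $TD_T^2$ is nondecreasing, $D_T\lesssim D_{T'}$.

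Next apply items 2 and 3 of Lemma 3 with deviation $n^{-1/2}\log n$, and take a union bound over $T\le T_*$. When $\tau<1$, use that lemma with $1$ in place of $\tau$. Together with Lemmas 4 and 5, this shows that with probability $1-o(1)$, for all $T\le T_*$,
$$U_T\lesssim(V+n^{-1/2})\log^2n,\qquad\text{and if }\tau\ge\tau_1,\quad \|\bar z_T\|_1\ge c\sqrt V-n^{-1/2}\log n.\tag{18}$$
These constants are uniform over $g^*$, so they do not depend on $\Lambda'$.

*Late times.* Let $\tau'<\tau\le n$. By (14), (18) and Lemma 2,
$$\mathcal E(f_T)^{1/2}\ge c\sqrt V-C\tau^{-1/2}-C(V+n^{-1/2})\log^2n.$$
We have $\tau V=(\tau/\tau_{\rm acc})^{1+\theta}\ge\Lambda'$, so the second term is absorbed for large $\Lambda'$. The third is $o(\sqrt V)$, because $V\le n^{\theta-1}$ and $nV\ge n^{\theta/2}$. Hence $\mathcal E(f_T)\gtrsim V\ge R$.

*Early times.* Let $\tau\le\tau'$. The range of $\tau_0$ implies
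$$n^{1/2}\le\tau_0\le n^{s/(s+1)},\qquad R\le\tau_0^{-(s+1)/(2s)}=(nR)^{-(s+1)/d}.$$
So (18) gives $U_T=o(\tau_0^{-1/2})$, and (17) becomes
$$\mathrm{smCE}(f_T)\ge c\,(nR)^{-(s+1)/d}-C\mathcal E(f_T).$$
If $\mathcal E(f_T)$ is below a small enough multiple of $R$, the right side is at least half of its first term. ∎

## D Proof of Theorem 4

We may assume $R<\infty$. The variance under $\eta\equiv\frac12$ gives $\mathbb E\sum_{i\ge1}\|\ell_i\|_2^2\le4R$. Let $m=\lceil\Lambda(1+nR)^{1/d}\rceil$ for a large constant $\Lambda$, so that $m^d\ge16nR$.

The functions $\varphi_j(x)=\sqrt2\cos(2\pi j\cdot x)$, for $j\in\{1,\dots,m\}^d$, are orthonormal. Put
$$\beta_j=\mathbb E\sum_{i\ge1}\varphi_j(X_i)\langle\varphi_j,\ell_i\rangle.$$
By Cauchy–Schwarz,
$$\sum_j\beta_j=\mathbb E\sum_{i\ge1}\Big\langle\ell_i,\sum_j\varphi_j(X_i)\varphi_j\Big\rangle\le\sqrt{4R}\,\sqrt{nm^d}\le\frac{m^d}2 .$$
Fix $j$ with $\beta_j\le1/2$. Apply Lemma 6 with $\omega=j/(dm)$, $\psi(u)=\sqrt2\cos(2\pi dmu)$ and $\rho_0=\rho$, so that $\varphi=\varphi_j$. Linearity in the labels gives
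$$\mathbb E_{\eta_1}\langle\varphi,\eta_1-\hat f\rangle-\mathbb E_{\eta_0}\langle\varphi,\eta_0-\hat f\rangle=a(1-\beta_j)\ge a/2.$$
Thus $\mathbb E|\langle\varphi,\eta-\hat f\rangle|\ge a/4$ for one of the two choices of $\eta$.

Clipping does not increase the risk. Since $\eta\in[1/4,3/4]$, it also satisfies $|[\hat f]-\hat f|\le4(\hat f-\eta)^2$. Hence (15) gives
$$S\ge c\,m^{-(s+1)}-Cm^{-2s}-CR.$$
Since $s>1$, the middle term is absorbed for large $\Lambda$. This proves the main inequality.

The first consequence follows by considering $R\le n^{-(s+1)/(s+1+d)}$ and the opposite case. The second follows because $n^{-2s/(2s+d)}=o(n^{-(s+1)/(2s+d)})$. ∎

## E Proof of Proposition 1

Condition on $f$. Let $\pi_j$ be the probability of bin $j$, and let $n_j$ be its number of fresh samples. Let $u$ be the conditional mean of $\eta-f$ given the bin, and put $v=\eta-f-u$. Then $\|u\|_2^2+\|v\|_2^2=\mathcal E(f)$. Since $v$ has mean zero on each bin, $|v|_f\le\|v\|_2/J$.

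Given the counts, the errors $\hat u-u$ on nonempty bins are independent and centered, with variances at most $1/n_j$. For $\pi_j>0$,
$$\mathbb E[\mathbf 1_{\{n_j>0\}}/n_j]\le\frac2{n\pi_j},\qquad \Pr(n_j=0)\le\frac1{n\pi_j}.$$
It follows that $\mathbb E\|\hat u-u\|_2^2\lesssim J/n$, and that $\mathbb E|\langle\mathbf 1_A,\hat u-u\rangle|\lesssim n^{-1/2}+J/n$ for every fixed set $A$. By (6), the latter bound also holds for $\mathbb E|\hat u-u|_f$.

Let $Z=\mathcal E(f)+\|\hat u-u\|_2^2$. Then
$$\mathcal E(f^+)\le\|f+\hat u-\eta\|_2^2\le Z,\qquad \|f^+-f\|_2^2\le\|\hat u\|_2^2\le2Z.$$
Because $\eta$ is bounded away from $0$ and $1$, clipping changes $f+\hat u$ by $O(Z)$ in $L_1$. Replacing $h\circ f^+$ by $h\circ f$ in the smooth CE also costs $O(Z)$. Therefore
$$\mathrm{smCE}(f^+)\le|v|_f+|\hat u-u|_f+CZ.$$
Take expectations, and use $\sqrt R/J\le n^{-1/2}$, $J/n\le2R$ and $R\le n^{-1/2}$. ∎
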